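# Temperature Limits of Quantum Krylov Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A probe qubit coupled to a maximally mixed bath reveals the operator Lanczos coefficients $b_n$ of an unknown Hamiltonian. This is the basis of Quantum Krylov Learning (QKL). A real bath has a nonzero inverse temperature $\beta$, and the available bound on the resulting bias depends on the system size and on the faintest spectral line. We study the worst-case systematic error, with unlimited data, for nearest-neighbor Hamiltonians on $\mathbb Z^d$ with coupling strength $J$ and arbitrary finite site dimensions.

We first show that the QKL signal requires an exponentially hot bath. For large $n$ and any $\beta J\ge 3^{-n}$, two spin chains give identical signals at all times, although their values of $b_n$ differ by a factor of at least $3/2$. We then show that one additional probe measurement per shot reduces the relative error to $O(\beta J\kappa_d(n))$ whenever this quantity is small. Here $\kappa_d(n)$ is of order $n$ for $d=1$, $n\sqrt{\log n}$ for $d=2$, and $n^{d/2}$ for $d\ge3$. The bound is independent of system size, spectral gaps, and spectral weights. Finally, we prove a matching lower bound in every dimension, including the logarithm. It holds for all single-temperature probe protocols, with arbitrary probe control and quantum memory, and uses examples whose site dimensions grow with $n$ and $1/(\beta J)$.

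## 1. Introduction

The dynamics of a local observable can be represented by a particle hopping on a one-dimensional chain. The hopping amplitudes $b_1,b_2,\dots$ are the operator Lanczos coefficients. They determine the autocorrelation function, and their growth is a standard diagnostic of many-body dynamics [2, 3].

Matsuura, Kawamura, Salfi, and Iso [1] showed how to obtain these coefficients from a single probe qubit, without a parametric model. Their framework, Quantum Krylov Learning, uses probe preparation, free evolution, and probe readout. Its physical requirement is that the unobserved bath be close to infinite temperature.

Reference [1] bounds the thermal bias to first order in $\beta$. That bound contains the bandwidth of the system, the energy spread of the bath, and the smallest retained spectral weight. The first two grow with the system size, and the third can be exponentially small. The bound therefore gives no temperature that suffices for all local systems at a prescribed Krylov depth.

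Here we ask how hot the bath must be for a probe to learn $b_n$. The answer depends on what is measured.

For the QKL signal, the temperature must be exponentially large in $n$ (Theorem 1). A very small polarization of one bath spin can erase a spectral line exactly. The signal then coincides with that of a different spin chain, and no post-processing can repair it.

This fragility disappears when the probe is measured at two times. The data then form a Gram matrix in a thermal inner product. Our central result is that this inner product agrees with the Hilbert–Schmidt one, on the whole Krylov space of depth $n$, up to a relative error $O(\beta J\kappa_d(n))$ whenever that quantity is small (Theorem 2). The relevant scale is

$$
\kappa_d(n)=n\Big(\sum_{R=1}^{n}R^{\,d-3}\Big)^{1/2}\asymp
\begin{cases}
n,&d=1,\\
n\sqrt{\log n},&d=2,\\
n^{d/2},&d\ge3.
\end{cases}
\tag{1}
$$

In three dimensions, the depth accessible in the worst case rises from $O(\log(1/\beta J))$ to order $(\beta J)^{-2/3}$.

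Further control of the probe gains at most a constant factor when the site dimensions are unrestricted. We construct Hamiltonians that no probe experiment at the given temperature can distinguish, and whose coefficients differ by the order allowed in Theorem 2 (Theorem 3). All three results also apply to the transport time that Ref. [1] uses to choose the observation window.

Section 2 fixes the setting, and Sections 3–5 present the three theorems. Section 6 discusses earlier work and the scope of the results, and Section 7 concludes. Complete proofs are given in the appendices.

## 2. Setup and Observables

Consider a finite subset of $\mathbb Z^d$ containing the origin, with a finite-dimensional Hilbert space at each site. The probe is a qubit factor of the site at the origin, and $\sigma$ is one of its Pauli operators. Everything else is the bath. Let $\mathfrak H_d(J)$ be the class of Hamiltonians

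$$H=\sum_e H_e,\qquad H_e=H_e^\dagger,\qquad \|H_e\|\le J,$$

where $H_e$ acts on the nearest-neighbor pair $e$. On-site terms are included in the $H_e$. Positive constants $c,C$, and implied constants, depend only on $d$.

We write $\operatorname{tr}$ for the normalized trace and normalize states by $\operatorname{tr}\rho=1$. Put $\|O\|_2^2=\operatorname{tr}(O^\dagger O)$, $\mathcal L=[H,\cdot\,]$, and $\sigma(t)=e^{i\mathcal Lt}\sigma$. The even probability measure $\mu$ is defined by $\operatorname{tr}[\sigma\sigma(t)]=\int e^{i\omega t}d\mu$. Its Lanczos coefficients, denoted $\beta_n^{\rm op}$ in Ref. [1], satisfy

$$
\Delta_n:=b_1^2\cdots b_n^2=\min_P\|P(\mathcal L)\sigma\|_2^2=\min_P\int|P|^2d\mu ,
\tag{2}
$$

where $P$ ranges over monic polynomials of degree $n$. The targets are these infinite-temperature coefficients and the transport time $\tau(n+1)=\sum_{k\le n}1/b_k$.

As in Ref. [1], the bath starts in the Gibbs state of its own Hamiltonian. We fix the split between bath and interaction by the partial trace over the probe,

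$$
H_b=\mathbf 1_p\otimes\tfrac12\operatorname{Tr}_pH,\qquad
\rho=\frac{e^{-\beta H_b}}{\operatorname{tr}e^{-\beta H_b}} .
\tag{3}
$$

Then $H_b\in\mathfrak H_d(J)$. Preparing the probe in an eigenstate of $\sigma$ and measuring $\sigma$ at time $t$ gives the QKL signals

$$
s_\pm(t)=\operatorname{tr}\big[(1\pm\sigma)\rho\,\sigma(t)\big].
\tag{4}
$$

A general *probe protocol* interleaves free evolution, for classically chosen times, with arbitrary operations on the probe and on ancillas. It may be adaptive, keep quantum memory, and use any number of copies of the state (3). It knows $d$, $J$, and $\beta$, but it cannot change $\beta$ or act directly on the bath.

## 3. Failure of the Autocorrelation at Exponentially High Temperature

The thermal state enters Eq. (4) next to the fixed operator $\sigma$. The correction to a spectral weight is therefore a cross term, and it can cancel that weight completely.

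**Theorem 1 (Exponential temperature requirement).** *Let $n$ be sufficiently large and let $\beta J\ge3^{-n}$. There are $H,H'\in\mathfrak H_1(J)$, with four qubits at the origin and one qubit at every other site, whose signals $s_\pm(t)$ agree for all $t$, and for which*

$$b_n(H)\ge\tfrac32\,b_n(H').$$

*Both satisfy $J/4\le b_k\le J$ for all $k\le n$. A second pair of such chains with identical signals, not subject to these bounds on $b_k$, has transport times $\tau(n+1)$ differing by a factor of at least $5/4$.*

**Sketch of the proof.** Two spins precess at the same frequency. The probe observable has a small component on their product, which produces a faint line at twice that frequency. We choose its weight so that the Lanczos recursion first responds strongly to it at step $n$. An exponentially small thermal polarization cancels the line. The remaining signal is the autocorrelation of an Ising chain, and that chain gives the same signal at every temperature. Appendices A and B give the details.

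## 4. Two-Time Construction of the Jacobi Matrix

### 4.1 Two-time correlation and the Gram matrix

Start from the state (3), in which the probe is maximally mixed. Measure $\sigma$ projectively at time $s$ and again at time $t\ge s$. With $\Pi_\pm=(1\pm\sigma(s))/2$, one has $\Pi_+\rho\Pi_+-\Pi_-\rho\Pi_-=\frac12\{\sigma(s),\rho\}$. The mean product of the two outcomes is therefore [10, 11]

$$\Gamma(s,t)=\tfrac12\operatorname{tr}\big[\rho\{\sigma(s),\sigma(t)\}\big].$$

Let $D_j=(i\mathcal L)^j\sigma$, which is Hermitian. The derivatives

$$\Gamma_{jk}=\partial_s^j\partial_t^k\Gamma(0,0)=\tfrac12\operatorname{tr}\big[\rho\{D_j,D_k\}\big]$$

form a real Gram matrix. They are limits of finite differences of measurable quantities in any fixed time window. With the empty determinant equal to one, define

$$
\hat\Delta_k=\frac{\det(\Gamma_{ij})_{0\le i,j\le k}}{\det(\Gamma_{ij})_{0\le i,j<k}},\qquad
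\hat b_k=\Big(\frac{\hat\Delta_k}{\hat\Delta_{k-1}}\Big)^{1/2},\qquad
\hat\tau(n+1)=\sum_{k\le n}\frac1{\hat b_k}.
\tag{5}
$$

This construction uses no knowledge of $H$ or $\beta$.

### 4.2 A size-independent bound on the thermal bias

We allow the initial state to be the Gibbs state of any local Hamiltonian $K$. The choice $K=H_b$ gives Eq. (3), and $K=H$ describes a probe in equilibrium with its bath.

**Theorem 2 (Thermal stability of the Krylov space).** *Let $H,K\in\mathfrak H_d(J)$ act on the same system, and let $\rho=e^{-\beta K}/\operatorname{tr}e^{-\beta K}$. There are constants $c,C$ such that, if $\beta J\kappa_d(n)\le c$, every $Q\in\operatorname{span}\{\sigma,\mathcal L\sigma,\dots,\mathcal L^n\sigma\}$ satisfies*

$$
\big|\operatorname{tr}(\rho\,Q^\dagger Q)-\|Q\|_2^2\big|\le C\beta J\kappa_d(n)\,\|Q\|_2^2 .
\tag{6}
$$

*If also $b_1,\dots,b_n>0$, then*

$$
\max_{k\le n}\Big|\ln\frac{\hat b_k}{b_k}\Big|\le C\beta J\kappa_d(n),\qquad
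\Big|\ln\frac{\hat\tau(n+1)}{\tau(n+1)}\Big|\le C\beta J\kappa_d(n).
\tag{7}
$$

**Sketch of the proof.** There are three ingredients.

(I) Although $Q$ can occupy a ball of volume $n^d$, each of its components is supported on a single walk of length $2n$.

(II) A cluster expansion bounds each component of $\rho$ independently of the volume.

(III) Multiplication by $\rho$ adds and removes sites. There are $O(nR^{d-1})$ sites within distance $R$ of a walk. However, a subset of the walk has only $O(n/R)$ points that are at distance $R$ or more from its other points. A weighted Schur test balances these two counts and gives Eq. (1).

The complete proof is in Appendix C.

## 5. Optimality among All Probe Protocols

Probe control gives access to much more than $\Gamma$. In the worst case, this extra information does not improve the order of Eq. (7).

**Theorem 3 (Matching lower bound).** *Fix $d$, and let $n$ be sufficiently large. For every $\beta>0$ there are $H,H'\in\mathfrak H_d(J)$, on the same Hilbert space, such that every probe protocol has the same outcome distribution for both, while*

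$$
\Big|\ln\frac{b_n(H)}{b_n(H')}\Big|\ge c\min\{1,\beta J\kappa_d(n)\}.
\tag{8}
$$

*Their coefficients $b_1,\dots,b_n$ are positive, and for $d\ne2$ they lie between $cJ$ and $CJ$. A second indistinguishable pair satisfies Eq. (8) with $\tau(n+1)$ in place of $b_n$. Both pairs remain indistinguishable if each system starts in its full Gibbs state. The site dimensions may depend on $n$ and $\beta J$.*

Any estimate errs by at least half of Eq. (8) on one member of the pair. Thus, for large $n$ and $\beta J\kappa_d(n)\le c$, the optimal worst-case relative systematic error over $\mathfrak H_d(J)$ is

$$\Theta\big(\beta J\kappa_d(n)\big),$$

both for $b_n$ and for $\tau(n+1)$.

**Sketch of the proof.** We place conserved variables $z_i=\pm1$ in the bath. A fermion on a tree then produces a faint line whose weight is essentially proportional to $f(z)^2$, for a prescribed polynomial $f$. In each dimension we find an $f$ whose mean square changes by a constant factor when the $z_i$ acquire a bias of order $1/\kappa_d(n)$. A bias can come from a Boltzmann factor or from unequal degeneracies. The probe cannot tell these apart, but only the second survives at infinite temperature. Appendix D gives the construction.

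## 6. Discussion

### 6.1 Comparison with related methods

The closest result is the finite-temperature analysis of Ref. [1]. It bounds the bias of $b_n$ by $3\beta\omega_{\max}\varrho_\star+O(\beta^2)$, where $\omega_{\max}$ is the Bohr bandwidth and $\varrho_\star$ is the largest relative first-order change of a retained weight. Theorem 1 is consistent with that bound, and shows that its dependence on faint lines is a real feature of the signal. Theorem 2 removes this dependence by changing the measurement.

| Data | Worst-case range of $\beta J$ for small fixed relative error in $b_n$ |
|---|---|
| QKL signals $s_\pm(t)$ | below $3^{-n}$ (necessary) |
| Two-time correlation $\Gamma$ | order $1/\kappa_d(n)$ (necessary and sufficient) |
| Arbitrary probe protocol | order $1/\kappa_d(n)$ (necessary and sufficient) |

For $K=H$, the $\hat b_k$ are the Lanczos coefficients of the standard symmetrized thermal inner product. Theorems 2 and 3 therefore also give the sharp worst-case order of their departure from the infinite-temperature values when $\beta J\kappa_d(n)\le c$. Exact Toda-type equations for the dependence of Lanczos coefficients on Euclidean time and temperature are derived in Refs. [6, 7]. Those equations do not use locality, which is the source of Eq. (1). Reference [8] uses thermal locality at fixed Krylov depth to control finite-size effects. Reference [9] compares thermal and operator norms of low-weight operators, with factors that grow with the system size. Quantum probe tomography [5] assumes a parametric family and several temperatures, so Theorem 3 does not apply to it.

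Several tools are borrowed. The sensitivity of Lanczos coefficients to faint lines is well known [14, 15]. The independence of a free-fermion boundary signal from the bath state underlies Ref. [4]. We also use the Efron–Stein decomposition [12], a standard cluster expansion (see, e.g., Ref. [13]), and a Jordan–Wigner transformation on trees [16]. Encoding a function of bits in the amplitude of a walk on a tree is in the spirit of Ref. [17].

### 6.2 Scope of the bounds

The theorems concern the error that remains with unlimited data. We give no bound on the number of shots needed to evaluate Eq. (5). The lower bounds use finely tuned, exponentially faint lines, and they say nothing about typical Hamiltonians.

The site dimensions are bounded in Theorem 1 but not in Theorem 3. The example that attains the logarithm for $d=2$ also has coefficients much smaller than $J$. For $d\ne2$, the threshold in Theorem 2 is already sharp with bounded site dimensions (Remark 1 in Appendix D).

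### 6.3 Open directions

It remains open whether a known bound on the site dimensions allows another probe protocol to improve on Eq. (7). Another question is whether averaged quantities, such as $(b_1\cdots b_n)^{1/n}$, remain stable when $\beta J\kappa_d(n)\gg1$.

## 7. Conclusion

In the worst case, learning the $n$-th Lanczos coefficient from the QKL signal requires a temperature exponential in $n$. For nearest-neighbor Hamiltonians, a second probe measurement lowers the requirement to order $J\kappa_d(n)$, independently of the system size. With unrestricted site dimensions, no single-temperature probe protocol improves this order.

## Appendix A. Response of the Jacobi Matrix to a Faint Line

**The reference chain.** Consider the Ising chain

$$
H_{\rm I}=\tfrac12\sum_{j\ge1}\big(g_{2j-1}Z_j+g_{2j}X_jX_{j+1}\big),
\tag{9}
$$

with qubit $j$ at position $j-1$ on the first axis and finitely many nonzero $g_k$. On the orthonormal operators $X_1,Y_1,Z_1X_2,Z_1Y_2,\dots$, the Liouvillian is, up to phases, the Jacobi matrix with hoppings $g_k$. Hence $X_1$ has Lanczos coefficients $g_k$. Every operator in this list except the first contains $Y_1$ or $Z_1$. For any state $\rho$ acting trivially on qubit 1, it follows that

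$$
\operatorname{tr}[\rho X_1(t)]=0,\qquad
\operatorname{tr}[\rho X_1X_1(t)]=\operatorname{tr}[X_1X_1(t)].
\tag{10}
$$

Our reference chain has $g_1=\dots=g_{n-1}=1$, $g_n=\lambda\in\{1,1/n\}$, and $g_k=0$ for $k>n$. Its spectral measure $\mu_0$ is supported in $[-2,2]$. The orthonormal polynomials are $\pi_k=U_k$ for $k<n$ and $\pi_n=U_n/\lambda$, where

$$U_{k+1}=\omega U_k-U_{k-1},\qquad U_0=1,\qquad U_{-1}=0.$$

These Chebyshev polynomials satisfy $|U_k|\le k+1$ on $[-2,2]$. For $|\omega|\ge4$, induction gives

$$
|U_{k+1}(\omega)|\ge(2+\sqrt3)\,|U_k(\omega)|,\qquad (2+\sqrt3)^2>13 .
\tag{11}
$$

**Adding a second system.** Take an independent system with a Hermitian unitary $\sigma_1$ at the origin, whose spectral measure is $\nu$. Add the two Hamiltonians, place an idle qubit $\xi$ at the origin, and put

$$
\sigma=\cos\theta\,X_\xi X_1+\sin\theta\,Z_\xi\sigma_1 .
\tag{12}
$$

The two terms anticommute, so $\sigma^2=1$. Tracing over $\xi$ shows that

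$$\mu=\cos^2\theta\,\mu_0+\sin^2\theta\,\nu .$$

Let $\sigma'$ be any Hermitian unitary at the origin that anticommutes with $\sigma$. The pair $\sigma,\sigma'$ generates a qubit factor of that site, which we take as the probe. Then

$$
H_b=\tfrac14\big[(H+\sigma'H\sigma')+\sigma(H+\sigma'H\sigma')\sigma\big].
\tag{13}
$$

**Lemma 4 (Faint line).** *Let $\tan^2\theta\le n^{-5}$, and let $\nu$ be supported in $[-2,2]\cup\{|\omega|\ge4\}$. Put*

$$w=\frac{\tan^2\theta}{\lambda^2}\int_{|\omega|\ge4}U_n^2\,d\nu,\qquad \phi=\frac{b_n^2}{\lambda^2},$$

*and assume $w\le4+o(1)$ as $n\to\infty$. Then:*

- *(a) $3/4-o(1)\le\phi\le1+w+o(1)$.*
- *(b) If $w=4+o(1)$, then $\phi\ge3-o(1)$.*
- *(c) If $\lambda=1$, then $3/4-o(1)\le b_k^2\le5+o(1)$ for all $k\le n$.*
- *(d) If $\lambda=1/n$, then $\tau(n+1)=(1+\phi^{-1/2}+o(1))\,n$.*

*Proof.* Let $\nu'=\tan^2\theta\,\nu$, $w_k=\int\pi_k^2d\nu'$, and $W=\sum_{k<n}w_k$. The bounds on $U_k$ give

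$$w_n=w+O(1/n),\qquad W\le\lambda^2w/12+O(n^{-2}).$$

Let $m_k$ be the minimum of $\int(\pi_k+P)^2d(\mu_0+\nu')$ over real polynomials $P$ of degree less than $k$. By Eq. (2), $b_k^2=g_k^2m_k/m_{k-1}$. Dropping $\nu'$, or choosing $P=0$, gives $1\le m_k\le1+w_k$.

If $P$ has degree less than $n$ and norm $y$ in $L^2(\mu_0)$, then Cauchy–Schwarz bounds its norm in $L^2(\nu')$ by $y\sqrt W$. Therefore

$$m_n\ge\min_{y\ge0}\Big[1+y^2+\big(\sqrt{w_n}-y\sqrt W\big)_+^2\Big]=1+\frac{w_n}{1+W}.$$

We obtain

$$\frac{1+w_n/(1+W)}{1+W}\le\phi\le1+w_n,\qquad \frac1{1+W}\le b_k^2\le1+W\quad(k<n).$$

All four claims follow because $W\le\lambda^2/3+o(1)$. ∎

## Appendix B. Proof of Theorem 1

Choose units with $J=3$. As the second system, take two qubits $A,B$ at the origin, with

$$H_1=\frac{X_A+Z_A}{\sqrt2}+\cos\varphi\,Z_B-\sin\varphi\,X_B,\qquad
\sigma_1=\cos\epsilon\,X_A+\sin\epsilon\,Z_AX_B .$$

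Then $H=H_{\rm I}+H_1\in\mathfrak H_1(3)$. Fix the angles by

$$
\tan^2\theta=n^{-5},\qquad
\sin\epsilon=\frac{4\lambda n^{5/2}}{U_n(4)},\qquad
\tanh(\beta\sin\varphi)=\tan\epsilon .
\tag{14}
$$

Equation (11) gives $\epsilon=o(3^{-n})$. Since $\beta\ge3^{-n-1}$, the last equation has a solution $\varphi=o(1)$, uniformly in $\beta$.

**Step (i), the bath state.** Take $\sigma'=Y_1Y_AX_B$. It anticommutes with $\sigma$ and with the terms $X_A,Z_A,Z_B,Z_1,X_1X_2$ of $H$. Equation (13) removes these terms. All other terms commute with both $\sigma$ and $\sigma'$, and are retained. Hence

$$\rho=(1+rX_B)\,\rho',\qquad r=\tanh(\beta\sin\varphi),$$

where $\rho'$ is a state of the chain qubits $2,3,\dots$. By the trace over $\xi$ and Eq. (10),

$$s_\pm(t)=\pm\Big(\cos^2\theta\int e^{i\omega t}d\mu_0+\sin^2\theta\,F_r(t)\Big),\qquad
F_r(t)=\operatorname{tr}[(1+rX_B)\sigma_1\sigma_1(t)].$$

**Step (ii), cancellation of the line.** Qubit $A$ rotates by the angle $2t$ about $(1,0,1)/\sqrt2$. The autocorrelations of $X_A$ and $Z_A$ are both $\cos^2t$, and their two cross-correlations are both $\sin^2t$. The autocorrelation of $X_B$ is $G(t)=\sin^2\varphi+\cos^2\varphi\cos2t$. Thus

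$$F_r=\cos^2\epsilon\,\cos^2t+\sin^2\epsilon\,G\cos^2t+r\sin\epsilon\cos\epsilon\,(1+G)\sin^2t .$$

The function $F_0$ is the characteristic function of $\nu$. This measure is supported on $\{0,\pm2,\pm4\}$, with total weight $\frac14\sin^2\epsilon\cos^2\varphi$ at $\pm4$. Hence $H$ has $w=4\cos^2\varphi=4+o(1)$.

At the actual temperature $r=\tan\epsilon$, and

$$F_r=\cos^2\epsilon\,\cos^2t+\sin^2\epsilon\,\sin^2t+\sin^2\epsilon\,G .$$

For small $\epsilon$, this is the characteristic function of an even probability measure $\tilde\nu$ on $\{0,\pm2\}$.

**Step (iii), the second Hamiltonian.** The measure $\mu'=\cos^2\theta\,\mu_0+\sin^2\theta\,\tilde\nu$ is even and has finite support in $[-2,2]$. Its Lanczos coefficients are therefore at most $2$. Let $H'\in\mathfrak H_1(3)$ be the chain (9) with these coefficients and with qubit 1 as the probe. Pad the two systems with idle qubits so that their sites match. By Eq. (10), $H'$ has exactly the signals of $H$.

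Lemma 4 applies to $H'$ with $w=0$. Hence $\phi(H)\ge3-o(1)$ and $\phi(H')\le1+o(1)$. For $\lambda=1$, the ratio of the coefficients $b_n$ is at least $\sqrt3-o(1)>3/2$, and part (c) gives $J/4\le b_k\le J$. For $\lambda=1/n$, the ratio of the transport times is at least $2/(1+3^{-1/2})-o(1)>5/4$. ∎

## Appendix C. Proof of Theorem 2

Let $E_x$ be the normalized partial trace at site $x$, tensored with the identity there. For a set $S$ of sites, define the component

$$O_S=\prod_{x\in S}(1-E_x)\prod_{x\notin S}E_x\,O .$$

The components are orthogonal, they sum to $O$, and $\|O_S\|\le2^{|S|}\|O\|$. Also $\rho_\emptyset=1$.

A *cell* is a single site or a nearest-neighbor pair. Let $k(A)$ be the least number of cells that partition $A$, and fix one such partition for each $A$.

**Step (i), components of the Gibbs state.**

**Lemma 5.** *If $\beta J\le c$, then $\|\rho_A\|\le\delta^{k(A)}$ for all nonempty $A$, with $\delta=C\beta J$.*

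*Proof.* For a set $F$ of edges, let $V(F)$ be its set of endpoints, let $K_F=\sum_{e\in F}K_e$, and put

$$W_F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}e^{-\beta K_{F'}} .$$

This is the sum of the Taylor words that use every edge of $F$ and no other edge. Thus $e^{-\beta K}=\sum_FW_F$ and $\|W_F\|\le(e^{\beta J}-1)^{|F|}$. Moreover, $W_F$ factorizes over the connected components of $F$.

Split $F=F_1\cup F_2$, where $F_1$ consists of the connected components that meet $A$. Then $(W_F)_A=(W_{F_1})_A\operatorname{tr}W_{F_2}$. This vanishes unless $A\subseteq V(F_1)$, in which case $k:=|F_1|\ge k(A)$ and $|A|\le2k$.

Given such an $F_1$, the set $F_2$ ranges over all edge sets avoiding $V(F_1)$. The sum of $\operatorname{tr}W_{F_2}$ is the partition function with at most $4dk$ terms of $K$ deleted. By Weyl's inequality, it is at most $e^{4dk\beta J}\operatorname{tr}e^{-\beta K}$.

There are at most $2^{4dk}$ such sets $F_1$ with $k$ edges. Indeed, a search starting from $A$ determines $F_1$ by testing each of the at most $4dk$ edges that touch $V(F_1)$. Consequently,

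$$\|\rho_A\|\le\sum_{k\ge k(A)}u^k,\qquad u=4\cdot16^d\,e^{4d\beta J}(e^{\beta J}-1).$$

For $u\le1/2$, the sum is at most $(2u)^{k(A)}$. ∎

**Step (ii), geometry of the Krylov space.** A nonzero nested commutator of $\sigma$ with at most $n$ terms of $H$ is supported on a connected graph that contains the origin and has at most $n$ edges. A walk from the origin of at most $2n$ steps visits all of its vertices. Let $\mathcal S$ be the family of subsets of such walks. Then $Q_S=0$ unless $S\in\mathcal S$, and $\mathcal S$ is closed under taking subsets.

Write $\operatorname{d}(y,X)=\max\{1,\operatorname{dist}(y,X\cup\{0\})\}$, using the lattice distance. For each $S\in\mathcal S$, fix a walk and order the points of $S$ by their first visits. For $x\in S$, let $\ell_S(x)=\operatorname{d}(x,S_{<x})$, where $S_{<x}$ is the set of earlier points. Except at the origin, $\ell_S(x)$ is at most the number of steps since the preceding first visit, or since the start. Hence

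$$
\sum_{x\in S}\ell_S(x)\le2n+1 .
\tag{15}
$$

For $1\le R\le2n$, a walk is covered by at most $2n/R+1$ balls of radius $R$. The number $N(R)$ of sites within distance $R$ of it is therefore at most $CnR^{d-1}$. Put $a=\kappa_d(n)/n\ge1$. For every $X\in\mathcal S$, summation by parts gives

$$
\sum_{|y|\le2n}\frac1{\operatorname{d}(y,X)}
\le\sum_{R<2n}\frac{N(R)}{R(R+1)}+\frac{N(2n)}{2n}\le Cna^2 .
\tag{16}
$$

**Step (iii), the weighted Schur test.** The trace $\operatorname{tr}(\rho_AQ_S^\dagger Q_{S'})$ vanishes if some site lies in exactly one of $A,S,S'$. Call a triple *admissible* if

$$A\ne\emptyset,\qquad S,S'\in\mathcal S,\qquad S\setminus A=S'\setminus A,\qquad A\subseteq S\cup S'.$$

Put $q_S=\|Q_S\|_2$. By Lemma 5, the left side of Eq. (6) is at most the sum of $\delta^{k(A)}q_Sq_{S'}$ over admissible triples.

A cell $p$ of $A$ that is disjoint from $S'$ lies in $S$. Let $x_p$ be its earliest point in the order of $S$, and put

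$$v=\prod_{p\,:\,p\cap S'=\emptyset}a\,\ell_S(x_p).$$

Define $v'$ by exchanging $S$ and $S'$. We have $2q_Sq_{S'}\le q_S^2v/v'+q_{S'}^2v'/v$. By symmetry, and since $\sum_Sq_S^2=\|Q\|_2^2$, it suffices to prove that for each $S$,

$$
\sum_{(A,S')\,:\,(A,S,S')\text{ admissible}}\delta^{k(A)}\frac v{v'}\le C\delta na .
\tag{17}
$$

We specify $(A,S')$ in two stages.

First choose the cells $p$ of $A$ that meet $S$, together with the intersections $p\cap S'$. There are at most four intersections per cell. Each cell contributes a factor of at most $\delta a\sum_{x\in p\cap S}\ell_S(x)$. A site belongs to at most $2d+1$ possible cells. By Eq. (15), the total weight of all these choices, including the empty one, is at most

$$\prod_{p\,:\,p\cap S\ne\emptyset}\Big(1+4\delta a\sum_{x\in p\cap S}\ell_S(x)\Big)\le e^{C\delta na}.$$

The remaining cells are disjoint from $S$, so they lie in $S'$. List them as $p_1,\dots,p_m$ according to their earliest points $y_1,\dots,y_m$ in the order of $S'$. Put

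$$X_j=S'\setminus(p_j\cup\dots\cup p_m).$$

This set is determined by $S$, the first stage, and $p_1,\dots,p_{j-1}$. It belongs to $\mathcal S$ and contains every point of $S'$ preceding $y_j$. Hence $\ell_{S'}(y_j)\ge\operatorname{d}(y_j,X_j)$, and $p_j$ contributes a factor of at most $\delta/(a\operatorname{d}(y_j,X_j))$. By Eq. (16), the sum of this bound over $(y_j,p_j)$ is at most $C\delta na$, whatever the earlier choices were.

The two stages determine $(A,S')$. Summing over $m$ and removing the term $A=\emptyset$ bounds the left side of Eq. (17) by

$$\frac{e^{C\delta na}}{1-C\delta na}-1 .$$

Since $\delta na=O(\beta J\kappa_d(n))$ is small, Eqs. (17) and (6) follow.

**Step (iv), the coefficients.** If $b_1,\dots,b_n>0$, then $D_0,\dots,D_n$ are linearly independent. By Eq. (6), the matrix $(\Gamma_{jk})_{j,k\le n}$ is then positive definite. The Schur complement formula identifies $\hat\Delta_k$ with the minimum of $\operatorname{tr}(\rho Q^2)$ over

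$$Q\in D_k+\operatorname{span}_{\mathbb R}\{D_0,\dots,D_{k-1}\}.$$

The minimum of $\operatorname{tr}Q^2$ over the same set is $\Delta_k$, by Eq. (2) and because $\operatorname{tr}(D_jD_k)$ is real. Equation (6) thus gives $|\hat\Delta_k/\Delta_k-1|\le C\beta J\kappa_d(n)$. Taking ratios proves the first part of Eq. (7). The second follows because $\tau$ is a sum of positive terms. ∎

## Appendix D. Proof of Theorem 3

Let $L=\lfloor c_0n\rfloor$, where the small constant $c_0$ is fixed in Step (iv). Attach a variable $z_i=\pm1$ to each site, and let $\mathbb E_r$ denote the average over independent $z_i$ with mean $r$.

**Step (i), three polynomials.** We use a tree with root $o$, mapped into $\mathbb Z^d$. The root goes to the origin, and adjacent vertices go to equal or adjacent sites. Each edge $e$ carries a function $s_e$ of the variable at one of its ends, with $s_e=1$ unless stated otherwise. The polynomial has the form

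$$
f(z)=\sum_va_v\prod_{e\in[o,v]}s_e(z),\qquad a_v\ge0,\quad\sum_va_v=1,
\tag{18}
$$

where $[o,v]$ is the path from the root to $v$.

*Case $d=1$.* Use the path $0,1,\dots,L$, with $s_e=(1+z_j)/2$ on the edge ending at $j$, and $a_L=1$. Then $\mathbb E_rf^2/\mathbb E_0f^2=(1+r)^L$.

*Case $d\ge3$.* Use a spanning tree of depth $dL$ of the box $\{0,\dots,L\}^d$, which has $V=(L+1)^d$ sites. At each site $i$, attach a leaf with $s_e=z_i$ and $a_v=1/V$. Then $f=V^{-1}\sum_iz_i$ and $\mathbb E_rf^2/\mathbb E_0f^2=1+(V-1)r^2$.

*Case $d=2$.* Let $G=\sum_{j\le L}1/j$. Give the site $i=(i_1,i_2)\in\{1,\dots,L\}^2$ the cost $i_2$ and the weight $\alpha_i=1/(i_2\sqrt G)$. The cost of a set is the sum of the costs of its sites. Let $f$ be proportional to

$$\tilde f=\sum_{\operatorname{cost}(S)\le3L}\alpha_Sz_S,\qquad \alpha_S=\prod_{i\in S}\alpha_i,\quad z_S=\prod_{i\in S}z_i .$$

Each such $S$ is visited by a walk along the first axis with one vertical round trip for each $i\in S$. This walk has at most $7L$ steps. Give each $S$ its own branch from the root along this walk. Put $s_e=z_i$ on the last outward edge of the trip to $i$, and $a_v\propto\alpha_S$ at the end of the branch. The marked walk determines $S$, so there are $e^{O(L)}$ branches.

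Consider the distribution proportional to $\alpha_S^2$ on all subsets of the box. It includes $i$ with probability at most $\alpha_i^2$, so its mean cost is at most $\sum_ii_2\alpha_i^2=L$. By Markov's inequality,

$$\sum_{\operatorname{cost}(S)\le2L}\alpha_S^2\ge\tfrac12\,\mathbb E_0\tilde f^2 .$$

A set in this sum has at most $2L$ points, and adding one point keeps its cost at most $3L$. Also $\mathbb E_r(z_Sz_{S'})=r^{|S\triangle S'|}$. For $r\ge0$ and large $L$, keeping only pairs with $|S\triangle S'|\le1$ gives

$$\mathbb E_r\tilde f^2\ge\mathbb E_0\tilde f^2+2r\!\!\sum_{\operatorname{cost}(S)\le2L}\!\!\alpha_S^2\sum_{i\notin S}\alpha_i
\ge\Big[1+rL\Big(\sqrt G-\frac2{\sqrt G}\Big)\Big]\mathbb E_0\tilde f^2 .$$

In all three cases, for large $n$, there is therefore a rational $r_*\in(0,1/2]$ with

$$
r_*\le\frac C{\kappa_d(n)},\qquad \mathbb E_{r_*}f^2\ge8\,\mathbb E_0f^2 .
\tag{19}
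$$

Each $f$ has $e^{O(L)}$ monomials, with nonnegative coefficients summing to one. Thus $|f|\le1$, $\mathbb E_0f^2\ge e^{-O(L)}$, and $\mathbb E_rf^2$ is nondecreasing on $[0,1]$. Each tree has depth $O(L)$. Its root has degree $e^{O(L)}$, and all other degrees are bounded. The constants in these $O(L)$ estimates do not depend on $c_0$.

**Step (ii), a line with weight proportional to $f^2$.** Give each tree edge $e=\{v,\bar v\}$ the weight $u_e=1/(2\max\{\deg v,\deg\bar v\})$. The product of the $u_e$ along any path from the root is at least $e^{-O(L)}$. Let $T(z)$ be the adjacency matrix with entries $u_es_e(z)$. Its row sums give $\|T(z)\|\le1/2$.

Let $T'$ be the adjacency matrix of a second copy of the tree, with vertices $v'$ and weights $u_e$, together with one extra vertex $*$ joined to $o'$ with weight $4$. Put

$$M(z)=T(z)\oplus T'+\eta\sum_vR_v\big(|v\rangle\langle v'|+|v'\rangle\langle v|\big),\qquad 0\le R_v\le1,\quad 0<\eta\le\tfrac12 .$$

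The graph of $M(z)$ is bipartite. Without the edge of weight $4$, the matrix has norm at most $1$. By Weyl's inequality, its spectrum therefore lies in $[-1,1]$ apart from two simple eigenvalues $\pm\Omega_z$, with $\Omega_z\le5$. The trial vector $(|o'\rangle+|*\rangle)/\sqrt2$ shows that $\Omega_z\ge4$.

Let $(\Omega,\psi)$ be the top eigenpair of $T'$, with $\psi$ normalized and positive. Since $4\le\Omega\le8\psi_{o'}\psi_*+1/2$, we have $\psi_{o'}\ge1/4$. Applying the eigenvalue equation along a path gives $\psi_{v'}\ge e^{-O(L)}$.

Let $G_v(z)=\langle o|(\Omega-T(z))^{-1}|v\rangle$, and let $G_v$ be its value when all $z_i=1$. The Neumann series for $G_v$ has nonnegative terms, and the direct path gives $G_v\ge e^{-O(L)}$. Whenever $a_v\ne0$,

$$G_v(z)=G_v\prod_{e\in[o,v]}s_e(z).$$

For $d\ge2$ this follows by conjugating $T(z)$ with a diagonal sign matrix. For $d=1$ it holds because a vanishing $s_e$ disconnects $o$ from $L$.

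Set $\zeta=\min_vG_v\psi_{v'}\ge e^{-O(L)}$ and $R_v=\zeta a_v/(G_v\psi_{v'})$. At $\eta=0$ the top eigenvalue is separated from the rest of the spectrum by at least $3$, and the perturbation has norm at most $\eta$. First-order perturbation theory for the normalized top eigenvector $\Psi_z$ gives, with absolute constants,

$$\langle o|\Psi_z\rangle=\eta\sum_vG_v(z)R_v\psi_{v'}+O(\eta^2)=\eta\zeta f(z)+O(\eta^2),\qquad|\Omega_z-\Omega|\le\eta .$$

Let $\nu_z$ be the spectral measure of $M(z)$ at $o$, and let $\bar\nu_r=\mathbb E_r\nu_z$. The total weight of $\nu_z$ at $\pm\Omega_z$ is $2\langle o|\Psi_z\rangle^2$. Since the zeros of $U_n$ lie in $[-2,2]$, we have $U_n(\Omega_z)/U_n(\Omega)=e^{O(n\eta)}$. Take $\eta=e^{-C_1L}$, with $C_1$ independent of $c_0$ and large enough that $\eta/\zeta=o(\mathbb E_0f^2)$. Uniformly in $r\in[0,1]$,

$$
\int_{|\omega|\ge4}U_n^2\,d\bar\nu_r=(2+o(1))\,\eta^2\zeta^2\,U_n(\Omega)^2\;\mathbb E_rf^2 .
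\tag{20}
$$

**Step (iii), realization by local spins.** Give each tree vertex $v$ its own tensor factor, placed at its lattice site. On this factor choose mutually anticommuting Hermitian unitaries $\chi_v$, $\chi_{v'}$, and one $\chi_{v\to\bar v}$ for each child $\bar v$. At the root add one more, $\chi_*$.

For each index $j$ of $M$, let $\gamma_j$ be $\chi_j$ times the product of the operators $\chi_{v\to\bar v}$ along the path from the root to the vertex carrying $j$. Two distinct $\gamma_j$ contain different generators at the last common vertex of their paths, and their factors commute elsewhere. They are therefore anticommuting Hermitian unitaries, and in particular are orthonormal.

If $j,k$ are adjacent in the graph of $M$, the common string cancels in $\gamma_j\gamma_k$. This product acts on one site or on two adjacent sites. With $P_0,P_1$ the two classes of the bipartition, define

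$$H_1(z)=\frac i2\sum_{j\in P_0,\;k\in P_1}M_{jk}(z)\,\gamma_j\gamma_k .$$

In the basis $\{\gamma_j\}_{j\in P_0}\cup\{-i\gamma_k\}_{k\in P_1}$, the commutator with $H_1(z)$ has matrix $M(z)$. Thus $\sigma_1=\gamma_o$, which acts at the origin, has spectral measure $\nu_z$.

Define the probe by Eq. (12) and $\sigma'=Y_\xi$. On a box containing all the sites used, put

$$H(z)=g\,\big(H_{\rm I}+H_1(z)\big),$$

with $g>0$ small enough that every edge term has norm at most $J/2$ for all $z$. This factor multiplies every $b_k$ by $g$. For $d\ne2$, each site holds at most two tree vertices, so we may take $g=cJ$.

For rational $r\in[0,1/2]$, add a register at each site and represent $z_i$ by a diagonal operator with eigenvalues $\pm1$ and $\operatorname{tr}z_i=r$. Call the resulting Hamiltonian $H^{(r)}$. Up to the scale $g$, its spectral measure is $\cos^2\theta\,\mu_0+\sin^2\theta\,\bar\nu_r$.

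**Step (iv), separation of the coefficients.** Choose $\theta$ so that the parameter $w$ of Lemma 4 equals $4$ at $r=r_*$. By Eqs. (11) and (20),

$$\tan^2\theta\le e^{O(L)}\,13^{-n}\le n^{-5}$$

for sufficiently small $c_0$ and large $n$. By Eqs. (19) and (20), $w\le4+o(1)$ throughout $[0,r_*]$, and $w\le1/2+o(1)$ at $r=0$.

Lemma 4 gives $\phi\le3/2+o(1)$ at $r=0$ and $\phi\ge3-o(1)$ at $r=r_*$. For $\lambda=1$, the values of $\ln b_n$ at the two endpoints thus differ by at least a constant, and $b_1,\dots,b_n\asymp g$ throughout the interval. For $\lambda=1/n$, the endpoint values of $\ln\tau(n+1)$ differ by at least a constant.

Divide $[0,r_*]$ into $N=\lceil6r_*/(\beta J)\rceil$ equal parts. On one part $[r,r']$, the relevant logarithm changes by at least

$$c/N\ge c'\min\{1,\beta J\kappa_d(n)\}.$$

**Step (v), indistinguishability.** Use registers of a common dimension for $r$ and $r'$, and put

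$$H=H^{(r)}-h\sum_iz_i,\qquad H'=H^{(r')},\qquad \beta h=\operatorname{artanh}r'-\operatorname{artanh}r .$$

Since $\beta h\le4r_*/(3N)$, we have $h\le J/4$. Assigning each field to one incident edge shows that $H,H'\in\mathfrak H_d(J)$. The fields commute with $H^{(r)}$ and $\sigma$, so $H$ has the Lanczos coefficients of $H^{(r)}$. This proves Eq. (8) and its analog for $\tau$.

Both Hamiltonians, both initial states, and all probe operations are block diagonal in the register basis. In a block with values $z$, both Hamiltonians equal $H(z)$ up to an additive constant. The conditional initial state is, in both cases, the Gibbs state of $H(z)_b$. The probabilities of $z$ are respectively proportional to

$$\operatorname{tr}e^{-\beta H(z)_b}\prod_i(1+rz_i)e^{\beta hz_i}
\qquad\text{and}\qquad
\operatorname{tr}e^{-\beta H(z)_b}\prod_i(1+r'z_i).$$

These distributions coincide, because $1+rz$ is proportional to $e^{z\operatorname{artanh}r}$ on $z=\pm1$. Each copy of either system is therefore the same classical mixture of the same processes, and every probe protocol has identical statistics. For the full Gibbs state, replace $H(z)_b$ by $H(z)$. ∎

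**Remark 1 (Bounded site dimensions).** For $d\ne2$, the Hamiltonian $H^{(0)}$ with qubit registers has bounded site dimensions. If $\beta J\ge6r_*$, take $K=-h\sum_iz_i$ with $\tanh\beta h=r_*$. Then $\rho=\prod_i(1+r_*z_i)$, and Eq. (5) returns exactly the coefficients of $H^{(r_*)}$. The error in $b_n$ is a constant factor, so the threshold in Theorem 2 is sharp in this class as well.
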